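\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title[The $n^{2/3}$ barrier for all variance profiles]{No variance profile extends the CLT for even powers of a symmetric Gaussian matrix to degree $n^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y$ be an $n\times n$ real symmetric matrix with independent centred Gaussian entries of arbitrary variances, and let $k=k(n)$ be even. We prove that the standardized trace of $Y^k$ can be asymptotically Gaussian only if $k=o(n^{2/3})$, and that it tends to zero in probability if $k/n^{2/3}\to\infty$. So no variance profile improves on the range found by Sinai and Soshnikov for Wigner matrices. The main tool is the inequality $\E\Tr Y^{6j}\ge j^3(\E\Tr Y^{2j})^3/(18n^2)$, which holds for every profile. For dense profiles with almost constant row sums, we show that the total variation distance to the Gaussian law has exact order $\min\{1,k^{3/2}/n\}$.
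\end{abstract}
\maketitle

\section{Introduction}
Let $X$ be an $n\times n$ symmetric matrix whose entries on and above the diagonal are independent standard Gaussian variables. Let $A=(a_{ij})$ be a non-zero deterministic symmetric matrix with non-negative entries. The entrywise product
$$Y=A\circ X$$
is the Gaussian matrix with \emph{variance profile} $A\circ A$. We consider its linear eigenvalue statistics $\Tr Y^k$ and ask how fast the degree $k$ can grow, for the most favourable $A$, before the central limit theorem (CLT) is lost.

The question comes from the work of Adhikari, Jana and Saha \cite{AJS}. They bound the total variation distance between a standardized polynomial statistic and the Gaussian law in terms of $A$, $n$ and $k$, for a class of entry laws that contains the Gaussian. When all $a_{ij}=1$ and $k=o(\sqrt n)$, their bound reads $k^5/\sqrt n$. In their applications the degree is at most $o(n^{1/10})$, and often $o(\log n)$. Their method is the second order Poincar\'e inequality of Chatterjee \cite{Cha}. For fixed degree see also \cite{AZ}.

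Much is known about high powers for particular profiles. For Wigner matrices, Sinai and Soshnikov \cite{SS} proved the CLT in distribution for $k=o(n^{2/3})$. Soshnikov \cite{Sos} showed that at $k\asymp n^{2/3}$ the trace is governed by the Airy point process. The spectral edge has since been analysed for band matrices \cite{Sod,LZ1}, for profiles with comparable entries \cite{AEKS}, and for stochastic profiles under conditions on the associated Markov chain \cite{LZ2}. For arbitrary profiles, \cite{BvH,BrvH} bound the moments from above by comparison with a homogeneous matrix. These results leave open whether some irregular profile has a more rigid edge than a Wigner matrix, and so satisfies the CLT for higher powers.

We show that for even powers there is no such profile (Theorem \ref{thm:barrier}). We know of no earlier result at this scale that is free of assumptions on $A$. The difficulty is that, for general $A$, the position of the edge is not known to relative precision $n^{-2/3}$. We avoid locating it by comparing the moments of $Y$ with one another (Theorem \ref{thm:moment}). We also show that the barrier is attained in total variation by all dense, almost regular profiles, and we find the exact rate for them (Theorem \ref{thm:rate}). Odd powers and powers of non-symmetric matrices are not treated here.

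Section \ref{sec:main} contains the statements and Section \ref{sec:app} their applications. Theorems \ref{thm:barrier} and \ref{thm:moment} are proved in Section \ref{sec:barrier}, and Theorem \ref{thm:rate} in Section \ref{sec:rate}.

\subsection{Notations}
\begin{enumerate}[(i)]
\item $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the operator norm.
\item $Z$ is a standard Gaussian variable with distribution function $\Phi$.
\item $d_{TV}$ and $d_K$ are the total variation and Kolmogorov distances, so $d_K\le d_{TV}\le1$.
\item $m_j=\E\Tr Y^{2j}$. This sequence is log-convex by H\"older's inequality.
\item $\kappa_r$ denotes the $r$-th cumulant.
\item $c$ and $C$ are positive absolute constants that may change from line to line. Any dependence on a parameter is shown by a subscript.
\end{enumerate}

\section{Main results}\label{sec:main}
Throughout, $X$ and $A$ are as above, $k\ge2$ is even, and
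$$\CZ_k=\frac{\Tr Y^k-\E\Tr Y^k}{\sqrt{\var(\Tr Y^k)}}.$$

\begin{theorem}\label{thm:barrier}
The following hold for every $n$, every $A$ and every even $k$.
\begin{enumerate}[(i)]
\item For each $\epsilon>0$ there is $c_\epsilon>0$ such that $k\ge\epsilon n^{2/3}$ implies
$$\var(\Tr Y^k)\ge c_\epsilon(\E\Tr Y^k)^2\quad\text{and}\quad d_K(\CZ_k,Z)\ge\Phi(-c_\epsilon^{-1/2}).$$
\item $d_{TV}(\CZ_k,Z)\ge1-C(n^2/k^3)^{1/10}$.
\end{enumerate}
Along any sequence of profiles, $\CZ_k\to Z$ in distribution forces $k=o(n^{2/3})$. If $k/n^{2/3}\to\infty$, then $\CZ_k\to0$ in probability.
\end{theorem}

The proof rests on the following inequality.

\begin{theorem}\label{thm:moment}
For every $n$, every $A$ and every integer $j\ge1$,
\begin{equation}\label{eq:moment}
\E\Tr Y^{6j}\ge\frac{j^3}{18n^2}\big(\E\Tr Y^{2j}\big)^3.
\end{equation}
\end{theorem}

H\"older's inequality gives \eqref{eq:moment} without the factor $j^3/18$. The power $j^3$ is optimal, because for a normalized Wigner matrix $m_j/n$ tends to the Catalan number, which is of order $4^jj^{-3/2}$.

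The last theorem shows that the exponent $2/3$ cannot be lowered.

\begin{theorem}\label{thm:rate}
Let $k$ be even. Suppose that $a_{ij}\le1$ for all $i,j$, and that for some $b>0$
\begin{equation}\label{eq:regular}
\Big(1-\frac1k\Big)b\le\sum_{j}a_{ij}^2\le b\qquad\text{for all }i.
\end{equation}
Put $S=b^{-1}A\circ A$. Then $\Tr S^k\ge1/4$, and the following hold.
\begin{enumerate}[(i)]
\item If $2k^{3/2}\le b$, then
$$d_{TV}(\CZ_k,Z)\le\frac{Ck^{3/2}\sqrt n}{b^{3/2}\Tr S^k}.$$
\item If $b\ge\theta n$ with $\theta>0$, then
$$c_\theta\min\Big\{1,\frac{k^{3/2}}n\Big\}\le d_{TV}(\CZ_k,Z)\le C_\theta\min\Big\{1,\frac{k^{3/2}}n\Big\}.$$
\end{enumerate}
\end{theorem}

To prove \eqref{eq:moment} we join three Wick diagrams at a common vertex. If one step of each is tagged, the junction can be recovered from the tags, as one recovers the median of three points of a tree. Gluing vertices in threes is familiar from Chapuy's work on one-face maps \cite{Chap}, where it raises the genus of a single map. To vary the lengths of the pieces we use a log-convexity property that comes from the Markov--Krein correspondence \cite{Ker}. The variance bound uses a ring with six such junctions. Theorem \ref{thm:rate} combines the method of Nourdin and Peccati \cite{NP,NP2} with a comparison to a smaller homogeneous matrix, an idea taken from \cite{BvH}.

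\section{Applications}\label{sec:app}
We begin with Gaussian versions of several ensembles considered in \cite{AJS}.

\begin{corollary}[Dense profiles]
For even $k$, the distance $d_{TV}(\CZ_k,Z)$ has order $\min\{1,k^{3/2}/n\}$ in each of the following cases, with constants depending only on $f$ or $\theta$.
\begin{enumerate}[(i)]
\item $a_{ij}^2=f(i/n,j/n)$, where $f\ge0$ is symmetric and Lipschitz on $[0,1]^2$, and $\int_0^1f(x,y)\,dy=1$ for all $x$.
\item $A$ is a periodic band or periodic anti-diagonal band matrix of zeros and ones, with at least $\theta n$ ones in each row.
\end{enumerate}
In these cases the CLT holds if and only if $k=o(n^{2/3})$.
\end{corollary}

\begin{proof}
In (ii) the row sums are equal, so Theorem \ref{thm:rate}(ii) applies. In (i) the row sums of $A\circ A$ are $n+O(1)$. After rescaling $A$, Theorem \ref{thm:rate}(ii) applies for $k\le c_fn$. Theorem \ref{thm:barrier}(i) covers larger $k$, and also shows that $k=o(n^{2/3})$ is necessary for convergence in distribution.
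\end{proof}

\begin{corollary}[Sample covariance matrices]
Let $W$ be an $n\times n'$ matrix with independent centred Gaussian entries of arbitrary variances, not all zero. The standardized $\Tr(WW^t)^j$ can converge to $Z$ in distribution only if $j=o((n+n')^{2/3})$. If $n'=n$ and the variances are equal, its total variation distance to $Z$ has order $\min\{1,j^{3/2}/n\}$.
\end{corollary}

\begin{proof}
For $Y=\left(\begin{smallmatrix}0&W\\W^t&0\end{smallmatrix}\right)$ we have $\Tr Y^{2j}=2\Tr(WW^t)^j$. Apply Theorems \ref{thm:barrier} and \ref{thm:rate}.
\end{proof}

\begin{corollary}[Erd\H os--R\'enyi profiles]
Let $A$ be the adjacency matrix of $G(n,p)$, independent of $X$, where $p\ge n^{-\gamma}$ and $\gamma<2/3$. Let $k$ be even with $k=o(\min\{\sqrt{np/\log n},\,n^{2/3}p\})$. Then, conditionally on $A$, we have $d_{TV}(\CZ_k,Z)\to0$ almost surely.
\end{corollary}

\begin{proof}
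By Chernoff's bound and the Borel--Cantelli lemma, eventually all degrees are within $4\sqrt{np\log n}$ of $np$. So \eqref{eq:regular} holds with $b\sim np$, and Theorem \ref{thm:rate}(i) gives the bound $C(k/(n^{2/3}p))^{3/2}$.
\end{proof}

Theorem \ref{thm:moment} also limits the concentration of the norm.

\begin{corollary}[Operator norm]
For every $A$, every $n\ge2$ and every $q\ge Cn^{2/3}\log n$,
$$(\E\|Y\|^q)^{1/q}\ge\Big(1+\frac{1}{60n^{2/3}}\Big)\E\|Y\|.$$
\end{corollary}

\begin{proof}
Scale so that $\E\|Y\|=1$, and let $j=\lceil4n^{2/3}\rceil$. Then $m_j\ge1$, and iterating \eqref{eq:moment} gives $m_{3^rj}\ge\exp(3^{r-1})$ for $r\ge1$. Take the least $r$ with $3^{r-1}\ge2\log n$, and put $q_0=2\cdot3^rj$. Then $\E\|Y\|^{q_0}\ge m_{3^rj}/n\ge\exp(q_0/(12j))$. The claim follows for all $q\ge q_0$.
\end{proof}

\begin{remark}[Other entry laws]
Theorem \ref{thm:barrier} remains true, unconditionally, when $A$ is random and independent of $X$, provided $T=\Tr Y^k$ has finite positive variance. Indeed, its proof reduces to inequalities of the form $\E T^2\ge(1+c_\epsilon)(\E T)^2$ and $\E T^{1/5}\le(\E T/R)^{1/5}$. Both survive averaging over $A$, by Jensen's inequality. This covers all Gaussian scale mixtures with enough moments.

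Some condition on the entry law is needed. If $A=I$ and the entries are uniform on a symmetric interval, then $\Tr Y^k$ is a sum of independent variables with Lyapunov ratio of order $\sqrt{k/n}$. The CLT in distribution then holds for $k=o(n)$.
\end{remark}

\begin{remark}[Sparse profiles]
The CLT can fail much earlier than $n^{2/3}$. Let $A$ be a matrix of zeros and ones with row sums at most $b$, where $b\ge\log n$, and let $k/b\to\infty$. Then $\E\|Y\|\le C\sqrt b$ by \cite{BvH}. A single entry gives $\E\Tr Y^k\ge(k-1)!!\ge(k/e)^{k/2}$. Since $\Tr Y^k\le n\|Y\|^k$, Markov's inequality and Lemma \ref{lem:collapse} below give $\CZ_k\to0$ in probability. Hence Theorem \ref{thm:rate}(i) needs a restriction on $k$ in terms of $b$. So does the range $k=o(n^{1/10})$ stated in \cite[Corollary 6]{AJS} for all bandwidths above $\log n$.
\end{remark}

\section{Proofs of Theorems \ref{thm:barrier} and \ref{thm:moment}}\label{sec:barrier}

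\subsection{Preliminary lemmas}
A \emph{diagram} consists of one or several walks in $[n]$, together with a partition of all their steps into pairs. Paired steps must run along the same unordered edge $\{u,v\}$, where $u=v$ is allowed. The \emph{weight} $w$ of a diagram is the product of $a_{uv}^2$ over its pairs. By Wick's formula, $\kappa_r(\Tr Y^k)$ is the total weight of the diagrams on $r$ closed walks of length $k$ whose pairs connect all $r$ walks. Closed walks are indexed by $\mathbb Z/k\mathbb Z$, so each has a first step.

An \emph{arc} is a run of consecutive steps of one walk. It is \emph{self-paired} if it is a union of pairs. A self-paired arc uses each edge an even number of times, so it starts and ends at the same vertex.

A \emph{loop} at $v$ is a diagram on one walk, possibly empty, from $v$ to $v$. A \emph{petal} is a non-empty loop with no proper non-empty self-paired initial arc. Every loop is a concatenation of petals in exactly one way. A \emph{tagged loop} is a non-empty loop with a distinguished step, its \emph{tag}, in its first petal.

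Define formal power series by
$$g_v(y)=\sum_{j\ge0}\E(Y^{2j})_{vv}\,y^j,\qquad\log g_v(y)=\sum_{j\ge1}\ell_v(j)y^j.$$
Then $g_v$ is the generating function of loops at $v$, and $g_v=1/(1-h_v)$, where $h_v$ is that of petals. From $2yg_v'/g_v=2yh_v'/(1-h_v)$ we obtain
\begin{equation}\label{eq:tagged}
2j\,\ell_v(j)=\text{total weight of the tagged loops at $v$ of length }2j.
\end{equation}
If row $v$ of $A$ vanishes, then $\ell_v\equiv0$. Otherwise $\ell_v(j)>0$ for all $j$.

\begin{lemma}\label{lem:convex}
The sequence $(\ell_v(j))_{j\ge1}$ is log-convex.
\end{lemma}

\begin{proof}
The coefficients of $g_v$ are the moments of a probability measure on $[0,\infty)$, and each $\ell_v(j)$ is a polynomial in finitely many of them. By approximation it suffices to treat a measure with finitely many atoms $0\le x_1<\dots<x_r$. The zeros $z_i$ of its Stieltjes transform satisfy $x_i<z_i<x_{i+1}$, and
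$$g_v(y)=\frac{\prod_{i<r}(1-z_iy)}{\prod_{i\le r}(1-x_iy)}.$$
Therefore
$$\ell_v(j)=\frac1j\Big(\sum_ix_i^j-\sum_iz_i^j\Big)=\int_Dx^{j-1}dx,\qquad D=[0,x_1]\cup\bigcup_{i<r}[z_i,x_{i+1}].$$
Now apply the Cauchy--Schwarz inequality.
\end{proof}

Let $\Omega_j$ be the set of diagrams on one closed walk of length $2j$. Its total weight is $m_j$. Call two times of $\omega\in\Omega_j$ equivalent if they are equal or the arcs between them are self-paired. The walk is at the same vertex $v(B)$ at all times of an equivalence class $B$. These times cut $\omega$ into petals, which we call the petals of $B$.

\begin{lemma}\label{lem:classes}
\begin{enumerate}[(i)]
\item Each $\omega\in\Omega_j$ has between $j+1$ and $2j$ classes.
\item If $B\neq B'$ are classes, then $B'$ lies in the interior of one petal of $B$.
\item Given three steps, at most one class has them in three different petals.
\item We have $2j\,\ell_v(j)=\sum_{\omega\in\Omega_j}w(\omega)\,\#\{B:v(B)=v\}$. In particular,
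$$m_j/2\le\sum_v\ell_v(j)\le m_j.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Read the walk from time $0$, and call a pair open at time $t$ if exactly one of its steps has been made. Two times are equivalent exactly when they have the same open pairs. Just after the first step of a pair, that pair is the most recently opened among the open ones. So these $j$ times and time $0$ are pairwise inequivalent. There are $2j$ times in all.

(ii) Suppose $t,t'\in B'$ lie in different petals of $B$. Intersect the arc from $t$ to $t'$ with the petal containing $t$. The result is a self-paired arc joining $t$ to a time of $B$, a contradiction.

(iii) Suppose $B$ has the property and $B'\ne B$. Let $Q$ be the petal of $B$ containing $B'$. The complement of $Q$ is an arc that contains at least two of the three steps and no time of $B'$. These two steps lie in one petal of $B'$.

(iv) Close up a tagged loop at $v$, record the class $B$ of its starting time, and rotate so that the tag is the first step. This is a bijection onto the pairs $(\omega,B)$ with $v(B)=v$. Its inverse cuts $\omega$ at the start of the petal of $B$ that contains the first step. Now use \eqref{eq:tagged} and (i).
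\end{proof}

\begin{lemma}\label{lem:collapse}
Let $p=\P(\Tr Y^k\ge\frac12\E\Tr Y^k)$. If $p\le1/8$, then
$$\P(|\CZ_k|\le\sqrt{8p})\ge1-p\quad\text{and}\quad d_{TV}(\CZ_k,Z)\ge1-4\sqrt p.$$
\end{lemma}

\begin{proof}
Let $T=\Tr Y^k\ge0$. The Paley--Zygmund inequality gives $\var(T)/(\E T)^2\ge1/(4p)-1\ge1/(8p)$. On the event $T<\E T/2$ we have $|T-\E T|\le\E T$, which proves the first claim. The second follows from $\P(|Z|\le x)\le x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moment}}
Take a vertex $v$ and three tagged loops at $v$ of total length $6j$. Concatenate them and rotate so that the first tag is the first step. This gives an element of $\Omega_{3j}$ with two further tagged steps, and its weight is the product of the three weights.

This map is injective. Indeed, the three junction times belong to one class, which has the tags in three different petals. By Lemma \ref{lem:classes}(iii) the tags determine this class. The junctions are then the starting times of its tagged petals. By \eqref{eq:tagged},
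$$\binom{6j-1}2m_{3j}\ge\sum_v\ \sum_{j_1+j_2+j_3=3j}8j_1j_2j_3\,\ell_v(j_1)\ell_v(j_2)\ell_v(j_3).$$
By Lemma \ref{lem:convex}, $\ell_v(j_1)\ell_v(j_2)\ell_v(j_3)\ge\ell_v(j)^3$. Also
$$\sum_{j_1+j_2+j_3=3j}j_1j_2j_3=\binom{3j+2}5\ge j^5,\qquad\binom{6j-1}2\le18j^2.$$
Finally, H\"older's inequality and Lemma \ref{lem:classes}(iv) give $\sum_v\ell_v(j)^3\ge m_j^3/(8n^2)$. Together these prove \eqref{eq:moment}. \qed

\subsection{A lower bound for the variance}

\begin{lemma}\label{lem:ring}
Let $k=2J$, and let $j$ be an integer with $24j\le J\le27j$. Suppose that $K^{-1}\le m_i\le K$ for all $j\le i\le J$. Then
$$\var(\Tr Y^k)\ge c_K(j^3/n^2)^6.$$
\end{lemma}

\begin{proof}
\emph{Step 1: a set of good vertices.}
Let $d_v=\ell_v(j)+\ell_v(J)+1/n$, so that $\sum_vd_v\le3K$. If row $v$ of $A$ is non-zero, then $f_v(i)=\log(d_v/\ell_v(i))$ is non-negative and concave on $[j,J]$, by Lemma \ref{lem:convex}. Hence
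$$f_v(i)\ge\frac1{27}\max_{[j,J]}f_v\qquad\text{for }2j\le i\le3j.$$
Put $H=27\log(48K^2)$, and let $U$ be the set of such $v$ with $\max_{[j,J]}f_v\le H$. Then
\begin{align}
\ell_v(i)&\ge e^{-H}/n&&(v\in U,\ j\le i\le J),\label{eq:inU}\\
\sum_{v\notin U}\ell_v(i)&\le\frac{3K}{48K^2}=\frac1{16K}&&(2j\le i\le3j).\label{eq:outU}
\end{align}

\emph{Step 2: links.}
A \emph{link} from $u$ to $v$ is a quadruple $(\lambda,\alpha,\beta,\mu)$ with the following properties:
\begin{itemize}
\item $\lambda$ is a loop at $u$ and $\mu$ is a loop at $v$;
\item $(\alpha,\beta)$ is a diagram on two non-empty walks from $u$ to $v$;
\item neither $\alpha$ nor $\beta$ has a non-empty self-paired initial or final arc.
\end{itemize}
In particular, some step of $\alpha$ is paired with a step of $\beta$. The lengths of $\alpha$ and $\beta$ have the same parity, which we call the parity of the link. The length of a link is its total number of steps, and its weight is the product over all its pairs.

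Let $B\neq B'$ be classes of $\omega\in\Omega_i$, and let $Q$ be the petal of $B$ containing $B'$. Take for $\lambda$ the complement of $Q$. Take for $\mu$ the arc of $Q$ between the first and last times of $B'$. Take for $\alpha$ the part of $Q$ before $\mu$, and for $\beta$ the reversal of the part after $\mu$. This is a link from $v(B)$ to $v(B')$: the ends of $\alpha$ and of $\beta$ are inequivalent, and no interior time of either lies in $B\cup B'$. The link and the position of time $0$ determine $(\omega,B,B')$. So each link arises at most $2i$ times.

By Lemma \ref{lem:classes}(i),(iv) and \eqref{eq:outU}, for $2j\le i\le3j$ the links of length $2i$ with both ends in $U$ have total weight at least
$$\frac1{2i}\Big(i^2m_i-2\cdot2i\sum_{v\notin U}2i\,\ell_v(i)\Big)\ge\frac i{4K}.$$
Sum over these $i$, and keep only the links of the parity that carries more weight. For $u,v\in U$, let $M_{uv}$ be the weight of the retained links from $u$ to $v$. The matrix $M$ is symmetric, by reversal of links, and its entries sum to at least $j^2/(4K)$. Testing against a constant vector gives
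\begin{equation}\label{eq:M}
\Tr M^6\ge\Big(\frac{j^2}{4Kn}\Big)^6.
\end{equation}

\emph{Step 3: rings.}
Indices $r$ are read modulo $6$. Choose $v_1,\dots,v_6\in U$, retained links $(\lambda_r,\alpha_r,\beta_r,\mu_r)$ from $v_r$ to $v_{r+1}$, and tagged loops $\tau_r$ at $v_r$. Define loops at $v_r$ by
$$(\sigma_r,\sigma_r')=\begin{cases}(\lambda_r\tau_r,\ \mu_{r-1})&r\text{ odd},\\(\lambda_r,\ \mu_{r-1}\tau_r)&r\text{ even},\end{cases}$$
and form the closed walks
$$\omega=\sigma_1\alpha_1\sigma_2\alpha_2\cdots\sigma_6\alpha_6,\qquad\omega'=\sigma_1'\beta_1\sigma_2'\beta_2\cdots\sigma_6'\beta_6.$$
Rotate them so that their first steps are the tags of $\tau_1$ and $\tau_2$. The result is a connected diagram on two closed walks, with four further tags. Its weight is the product of the weights of the pieces.

We require both walks to have length $k$. The six links have equal parity, so they contribute an even number of steps to each walk, and at most $36j$. The three tagged loops on a given walk must therefore have a prescribed total length $2J'$, where $6j\le J'\le J$. There are at least $j^2$ ways to write $J'$ as an ordered sum of three integers in $[j,J]$. By \eqref{eq:tagged}, \eqref{eq:inU} and \eqref{eq:M}, the admissible choices have total weight at least
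\begin{equation}\label{eq:ringweight}
\Big(\frac{j^2}{4Kn}\Big)^6\,j^4\,\Big(\frac{2je^{-H}}n\Big)^6.
\end{equation}

\emph{Step 4: the tagged diagram determines the pieces.}
A self-paired arc of $\omega$ contains no whole $\alpha_r$, since $\alpha_r$ has a step paired with $\omega'$. Its intersection with $\alpha_r$ is self-paired, since $\alpha_r\cup\beta_r$ is a union of pairs. By the definition of a link, it therefore contains neither the first nor the last step of any $\alpha_r$. The same holds for $\omega'$ and the $\beta_r$. This has two consequences.
\begin{enumerate}[(a)]
\item Each $\sigma_r$ and each $\sigma_r'$ is the longest self-paired arc, possibly empty, that begins at its starting time. No non-empty self-paired arc ends at that time.
\item Each of $\sigma_1,\sigma_3,\sigma_5,\sigma_2',\sigma_4',\sigma_6'$ is the largest self-paired arc containing its tag. So the positions of these six loops are determined.
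\end{enumerate}

Suppose two choices give the same tagged diagram. For $r=1,3,5$, let $t_r$ and $\tilde t_r$ be the starting times of $\sigma_r'$ in the two choices. Let $P_r$ be the arc of $\omega$ from the start of $\sigma_r$ to the start of $\sigma_{r+2}$. By (b), it is the same in both.

The steps of $\omega'$ paired with $P_1$, $P_3$ and $P_5$ form three non-empty groups, which follow one another around $\omega'$. Both $t_r$ and $\tilde t_r$ lie in the gap between groups $r-2$ and $r$. Let $I_r$ be the arc between them within that gap. The arcs $I_1,I_3,I_5$ are disjoint.

Both $P_r\cup[t_r,t_{r+2}]$ and $P_r\cup[\tilde t_r,\tilde t_{r+2}]$ are unions of pairs. So is their symmetric difference $I_r\cup I_{r+2}$. Hence
$$I_r=(I_{r-2}\cup I_r)\cap(I_r\cup I_{r+2})$$
is self-paired. It ends at $t_r$ or at $\tilde t_r$, so it is empty by (a). Thus $t_r=\tilde t_r$. Exchanging the roles of the two walks, we see that the starting times of $\sigma_2,\sigma_4,\sigma_6$ are determined as well.

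By (a), all twelve loops are now determined, and so are the arcs $\alpha_r,\beta_r$ between them. Finally, $\tau_r$ begins where the tagged petal of $\sigma_r$ or $\sigma_r'$ begins. This recovers all the pieces.

Each connected diagram on two closed walks of length $k$ can be given four further tags in at most $k^4$ ways. So $k^4\var(\Tr Y^k)$ is at least \eqref{eq:ringweight}. Since $k\le54j$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier}}
Write $k=2J$ and $T=\Tr Y^k$. The statement is invariant under scaling of $A$. By the monotonicity of $\ell^p$ norms,
\begin{equation}\label{eq:lp}
\Tr Y^{2i}\ge T^{i/J}\quad(1\le i\le J),\qquad\Tr Y^{2i}\le T^{i/J}\quad(i\ge J).
\end{equation}

(i) Suppose first that $J\ge216$. Put $j=\lceil J/27\rceil$, so that $24j\le J\le27j$, and scale so that $\E T=1$. We may assume $\var(T)\le1/8$. Then $\P(T\ge1/2)\ge1/2$, and \eqref{eq:lp} gives $m_i\ge1/4$ for $1\le i\le J$. Since $J\le27j\le2J$, it also gives $m_{27j}\le2$.

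We have $j\ge\epsilon n^{2/3}/54$, so Theorem \ref{thm:moment} yields $m_i^3\le C_\epsilon m_{3i}$ for all $i\ge j$. Applying this with $i=9j$, $3j$ and $j$ gives $m_j\le C_\epsilon$. By log-convexity, $m_i\le\max\{m_j,1\}$ for $j\le i\le J$. Lemma \ref{lem:ring} now applies with $K$ depending only on $\epsilon$, and gives $\var(T)\ge c_\epsilon$.

Only finitely many pairs $(n,k)$ satisfy $J<216$ and $k\ge\epsilon n^{2/3}$. For these, let $\rho^2=\sum_{u\le v}X_{uv}^2$. The variables $\rho$ and $T/\rho^k$ are independent, so
$$\frac{\E T^2}{(\E T)^2}\ge\frac{\E\rho^{2k}}{(\E\rho^k)^2}>1.$$
The middle term does not depend on $A$. This proves the variance bound in all cases. As $T\ge0$, it implies $\CZ_k\ge-c_\epsilon^{-1/2}$, and the bound on $d_K$ follows.

(ii) Let $j=\lfloor J/3\rfloor$ and $R=j^3/(18n^2)$. We may assume that $k^3/n^2$ exceeds a large absolute constant. Then $j\ge J/5$ and $R\ge ck^3/n^2\ge1$. Scale so that $m_j=1$. Theorem \ref{thm:moment} gives $m_{3j}\ge R\ge m_j$, and log-convexity then gives $\E T\ge m_{3j}\ge R$.

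On the other hand, $\E T^{j/J}\le1$ by \eqref{eq:lp}. Hence $\E T^{1/5}\le1\le(\E T/R)^{1/5}$. Markov's inequality gives $\P(T\ge\E T/2)\le(2/R)^{1/5}$. Lemma \ref{lem:collapse} yields both (ii) and the convergence to zero in probability. The necessity of $k=o(n^{2/3})$ follows from (i) by passing to a subsequence. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

\subsection{Preliminary lemmas}
We use two known results.

\begin{result}[{\cite[Chapters 2 and 5]{NP}}]\label{res:NP}
Let $F,G$ be polynomials in independent standard Gaussian variables, with $\var(F)=1$. Let $G_q$ be the component of $G$ in the $q$-th Wiener chaos, and put $\Gamma(G)=\sum_{q\ge1}q^{-1}\langle\nabla F,\nabla G_q\rangle$. For every smooth $f$ such that $f'$ has polynomial growth,
$$\E[(G-\E G)f(F)]=\E[f'(F)\Gamma(G)].$$
Moreover, $d_{TV}(F-\E F,Z)\le2\sqrt{\var(\Gamma(F))}$.
\end{result}

\begin{result}[{\cite{Sos}; see also \cite{FS}}]\label{res:Sos}
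Let $H_N$ be an $N\times N$ GOE matrix with entry variances $(1+\delta_{uv})/N$. For every integer $r\ge1$, every even $k$ and $N=\lceil k^{3/2}\rceil$,
$$\E(\Tr H_N^k)^r\le C_r2^{rk}.$$
\end{result}

\begin{lemma}\label{lem:positive}
Let $F$ be a polynomial with non-negative coefficients in independent standard Gaussian variables, with $\var(F)=1$. Then
$$\tfrac12\Big(e^{-1/2}|\sin(\kappa_3(F)/6)|-\sqrt{\kappa_6(F)}\Big)\le d_{TV}(F-\E F,Z)\le2\sqrt{\kappa_4(F)}.$$
\end{lemma}

\begin{proof}
Put $\Gamma_1=\Gamma(F)$ and $\Gamma_2=\Gamma(\Gamma_1)$. A product of Gaussian variables is a sum over the partial pairings of its factors. Each term is the product of the covariances of the pairs times the Wick product of the unpaired factors. By the product formula, $\Gamma(G)$ is obtained from the expansion of $FG$ by multiplying each term that has $s$ pairs between $F$ and $G_q$ by $s/q\le1$. Terms with $s=0$ are dropped.

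So $\Gamma_1$ and $\Gamma_2$ are sums over connected partial pairings of two and three copies of $F$, with extra factors in $[0,1]$. Their variances are sums over connected complete pairings of four and six copies, each occurring at most once and with a factor in $[0,1]$. All terms are non-negative, so
$$\var(\Gamma_1)\le\kappa_4(F),\qquad\var(\Gamma_2)\le\kappa_6(F).$$
The upper bound follows from Result \ref{res:NP}.

Let $V=F-\E F$ and $\phi(t)=\E e^{itV}$. Result \ref{res:NP} gives $\E\Gamma_1=1$, $\E\Gamma_2=\kappa_3(F)/2$ and
$$\phi'(t)=-t\,\E[\Gamma_1e^{itV}]=-t\phi(t)-it^2\E[\Gamma_2e^{itV}].$$
Hence $|\phi'(t)+(t+it^2\kappa_3(F)/2)\phi(t)|\le t^2\sqrt{\kappa_6(F)}$. Integrating from $0$ to $1$,
$$|\phi(1)-e^{-1/2-i\kappa_3(F)/6}|\le\sqrt{\kappa_6(F)}.$$
Take imaginary parts and use $|\E\sin V|\le2d_{TV}(V,Z)$.
\end{proof}

From now on we assume the hypotheses of Theorem \ref{thm:rate} and replace $Y$ by $Y/\sqrt b$. The variance profile is then $S=(s_{uv})$, and we write $\kappa_r=\kappa_r(\Tr Y^k)$. The row sums of $S$ lie in $[1-1/k,1]$, so $\|S\|\le1$. For even $r\le k$, the Cauchy--Schwarz inequality gives
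\begin{equation}\label{eq:diag}
(S^r)_{uu}=\sum_v(S^{r/2})_{uv}^2\ge\frac{(1-1/k)^r}n\ge\frac1{4n}.
\end{equation}
In particular $\Tr S^k\ge1/4$.

\begin{lemma}\label{lem:upper}
If $2k^{3/2}\le b$, then for $r\ge2$,
$$\kappa_r\le C_r2^{rk}\,\frac nb\Big(\frac{k^{3/2}}b\Big)^{r-2}.$$
\end{lemma}

\begin{proof}
In Wick's formula use $\E Y_{uv}Y_{u'v'}\le s_{uv}(\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'})$. This bounds $\kappa_r$ by a sum over the connected gluings of $r$ polygons with $k$ sides, where each pair of sides may be glued in either direction. A gluing gives a connected graph with $E=rk/2$ edges and $V$ vertices, and Euler's formula gives $E-V\ge r-2$.

Bound the factors outside a spanning tree by $1/b$ and sum over the vertex labels along the tree. The gluing then contributes at most $nb^{V-1-E}$. Its contribution to $\kappa_r(\Tr H_N^k)$ is exactly $N^{V-E}$. With $N=\lceil k^{3/2}\rceil\le b$, we get
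$$\kappa_r\le\frac nb\Big(\frac Nb\Big)^{r-2}\kappa_r(\Tr H_N^k).$$
The last cumulant is at most $\E(\Tr H_N^k)^r$, which also counts the disconnected gluings. Now apply Result \ref{res:Sos}.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\kappa_2\ge c\,4^k\Tr S^k$ and $\kappa_3\ge c\,8^kk^{3/2}/n$.
\end{lemma}

\begin{proof}
On a closed walk of length $k$, declare an even number $r\ge2$ of steps \emph{free}, and fill each gap between them with a non-crossing pairing. By cyclic matching of parentheses, this can be done in $\binom k{(k-r)/2}$ ways. Summing out the pairs in the gaps, innermost first, produces one row sum of $S$ for each pair. With at most three walks, these factors multiply to at least $(1-1/k)^{3k/2}\ge1/8$. In all the pairings below, the free steps are exactly those that lie in no self-paired arc, so they can be recovered from the pairing.

For $\kappa_2$, take $r$ free steps on each walk and pair them in opposite cyclic order. This can be done in $r$ ways. Since $\Tr S^r\ge\Tr S^k$,
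$$\kappa_2\ge\frac18\sum_{r=2,4,\dots,k}r\binom k{(k-r)/2}^2\Tr S^r\ge c\,4^k\Tr S^k.$$

For $\kappa_3$, let $k\ge64$ and choose even $r_1,r_2,r_3\in[\sqrt k,2\sqrt k]$. Take $r_1$, $r_2$ and $r_1+r_2+2r_3$ free steps on the three walks, and distinguish one free step on each. Since $r\binom k{(k-r)/2}\ge c2^k$ for even $r\in[\sqrt k,8\sqrt k]$, there are at least $c\,8^k$ choices.

Starting from its distinguished step, split the free steps of the third walk into runs of lengths $r_1,r_3,r_2,r_3$. Pair the two runs of length $r_3$ with each other in reverse order. Pair the other two runs with the free steps of the first and second walks, read backwards from their distinguished steps. Different choices give different pairings. By \eqref{eq:diag}, each contributes at least
$$\frac18\sum_{u,v}(S^{r_1})_{uu}(S^{r_3})_{uv}(S^{r_2})_{vv}\ge\frac cn.$$
There are at least $ck^{3/2}$ triples $(r_1,r_2,r_3)$, which proves the bound.

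If $k<64$, take two free steps on each walk and join every two walks by one pair. By H\"older's inequality this contributes at least $\frac18\sum_{u,v}s_{uv}^3\ge c/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
The polynomial $F=\Tr Y^k/\sqrt{\kappa_2}$ has non-negative coefficients. If $2k^{3/2}\le b$, then Lemmas \ref{lem:positive}, \ref{lem:upper} and \ref{lem:lower} give
$$d_{TV}(\CZ_k,Z)\le\frac{2\sqrt{\kappa_4}}{\kappa_2}\le\frac{Ck^{3/2}\sqrt n}{b^{3/2}\Tr S^k}.$$
This is (i).

For (ii), put $\delta=k^{3/2}/n$. If $\delta\le\theta/2$, then Lemmas \ref{lem:upper} and \ref{lem:lower} give $c\,4^k\le\kappa_2\le C_\theta4^k$ and
$$c_\theta\delta\le\kappa_3(F)\le C_\theta\delta,\qquad\kappa_4(F)\le C_\theta\delta^2,\qquad\kappa_6(F)\le C_\theta\delta^4.$$
By Lemma \ref{lem:positive}, there is $\delta_\theta>0$ such that $c_\theta\delta\le d_{TV}(\CZ_k,Z)\le C_\theta\delta$ whenever $\delta\le\delta_\theta$. If $\delta>\delta_\theta$, the upper bound is trivial, and the lower bound is Theorem \ref{thm:barrier}(i) with $\epsilon=\delta_\theta^{2/3}$. \qed

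\end{document}
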